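\documentclass[onecolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\trace}{\mathrm{trace}\,}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Ground-state energies and the finite-time thermodynamics \\ of nonlinear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study how fast heat can be turned into work when it is supplied through a nonlinear port-Hamiltonian system. The source consists of linear resistors with Johnson-Nyquist noise and of storage elements with a smooth, uniformly convex energy of bounded curvature. The engine at its ports is any sufficiently regular time-varying port-Hamiltonian system that obeys Liouville's theorem and stays bounded in mean square. It has unrestricted access to an ambient heat bath. We prove a family of Clausius inequalities whose right-hand sides are, up to sign, ground-state energies of Schr\"odinger operators. When the ports reach the whole source, directly or through lossless elements as in a ladder network, the family is complete: all heat flows that satisfy it are approached by periodic engines. This gives the maximum power exactly, and the Chambadal-Novikov formula is the case of the harmonic oscillator. For one resistor and one nonlinear capacitor, the efficiency at maximum power takes every value strictly between zero and the Carnot efficiency. If the capacitance varies by a factor of at most $\kappa$, the smallest possible gap to the Carnot efficiency is $(8+o(1))(T_{\mathrm{cold}}/T_{\mathrm{hot}})/\ln\kappa$ as $\kappa\to\infty$.
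\end{abstract}

\end{frontmatter}

\section{Introduction}

Carnot's theorem bounds the work obtainable from a given amount of heat, but not the rate at which it can be obtained. Finite-time thermodynamics began when Chambadal and Novikov \cite{chambadal,novikov} placed a thermal conductance $k$ between a bath of temperature $T$ and a reversible engine that rejects heat at $T_0<T$. They found the maximum power $k(\sqrt T-\sqrt{T_0})^2$, delivered at the efficiency $1-\sqrt{T_0/T}$; see also \cite{curzon,orlov}. Like the Carnot efficiency $\eta_C=1-T_0/T$, this number depends on the temperatures only, and much effort has gone into finding out how universal it is. It changes with the postulated law of heat conduction \cite{devos}. General values or bounds are known in linear response \cite{vdb}, for low-dissipation cycles, whose efficiency at maximum power lies between $\eta_C/2$ and $\eta_C/(2-\eta_C)$ \cite{esposito}, and for further models of finite-time Carnot cycles \cite{izumida}.

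Control theory allows one to ask the question without postulating a conduction law or a cycle \cite{brockett}. One fixes the open system through which the heat arrives,
\begin{equation}
\dot x=(J-R)\nabla H(x)+gu+\text{thermal noise},\qquad y=g^T\nabla H(x),
\label{eq:intro}
\end{equation}
and optimizes over the physical systems that can be connected to the port $(u,y)$. Delvenne and Sandberg \cite{ds} proposed time-varying port-Hamiltonian systems for this purpose. They recovered the classical formulas for a resistor and a linear capacitor by optimizing over a family of Carnot-like cycles, and they pointed to the limits of work extraction in the nonlinear setting as a goal for the framework. For a nonlinear $H$, the heat flow depends on the whole distribution of $x$, so the problem no longer reduces to choosing an effective temperature.

The first result of this paper solves that problem for a large class of systems \eqref{eq:intro} with linear resistors and uniformly convex $H$. Theorem~\ref{thm:main} gives a family of inequalities on the heat flows, valid for all engines of Section~\ref{sec:engines}, whatever their dimension. If the ports reach all storage elements in the sense of Definition~\ref{def:transparent}, there is no other restriction. In particular, for one resistance $r$ in parallel with one capacitor of energy $H(x)$, the maximum power is minus the lowest eigenvalue of
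\begin{equation}
\frac1r\Big(-4TT_0\frac{d^2}{dx^2}+H'(x)^2-(T+T_0)H''(x)\Big).
\label{eq:schr}
\end{equation}

The second result concerns the efficiency at this maximum. Theorem~\ref{thm:eff} shows that at any fixed temperatures it takes every value in $(0,\eta_C)$ as the capacitor varies, although the bath is an ordinary resistor and the optimum is over all engines. What survives is a bound in terms of the strength of the nonlinearity. The gap to $\eta_C$ closes only as the inverse logarithm of the capacitance ratio, and we find the sharp constant.

The closest work to Theorem~\ref{thm:main} is \cite{hze,he}. It shows that holding a Markov jump process in a prescribed distribution costs at least the entropy production of its natural dynamics, and that added fast transitions attain this cost. We use the same principle, but our controller must be a port-Hamiltonian system acting through given ports, and we optimize over the distribution. The passage to an eigenvalue is the variational link between Fisher information and spectra familiar from \cite{dv}. For linear sources the upper bound follows from the power-efficiency inequalities of \cite{sst,dechantsasa}, and optimal Langevin engines with controlled potentials are studied in \cite{dkl,movilla,fu}. Efficiencies near $\eta_C$ at non-vanishing power appear in \cite{allahverdyan,campisifazio}. They are obtained at maximum power in \cite{erdman}, for a two-level engine whose baths have tailored energy-dependent rates. Our construction borrows the idea of a swap engine \cite{cpf}, the graph propagation rule of \cite{burgarth}, and Bennett's device of undoing an auxiliary computation \cite{bennett}. We are not aware of an earlier version of \eqref{eq:schr} or of the logarithmic law.

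Sources and engines are defined in Sections~\ref{sec:sources} and \ref{sec:engines}. Section~\ref{sec:laws} contains the finite-time Second Law, and Section~\ref{sec:power} its consequences for power and efficiency. The longer proofs are in the Appendix. Boltzmann's constant is set to one.

\section{Nonlinear port-Hamiltonian sources}
\label{sec:sources}

We start with the part of the circuit that the designer cannot change.

\begin{definition}
\label{def:source}
A \emph{source} is a system with state $x\in\RR^n$ of the form
\begin{equation}
\dot x=(J-R)\nabla H(x)+gu+\sum_{i=1}^m\sqrt{2T_iR_i}\,n_i(t),\qquad y=g^T\nabla H(x),
\label{eq:source}
\end{equation}
where
\begin{itemize}
\item $J=-J^T$, $g$ and $R_i=R_i^T\succeq0$ are constant matrices, and $R=\sum_iR_i\neq0$;
\item $T_i>0$, and the $n_i$ are independent Gaussian white noises of unit intensity;
\item $H$ is smooth, $\nabla^2H\succeq cI$ for some $c>0$, and each derivative of $H$ of order two or more is bounded.
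\end{itemize}
\end{definition}

As in the scalar examples of \cite{ds}, we do not require $J$ to be invertible. We write
\begin{equation}
D=\sum_iT_iR_i,\quad k(x)=\trace(R\nabla^2H),\quad
q_i(x)=T_i\,\trace(R_i\nabla^2H)-\nabla H^TR_i\nabla H .
\end{equation}
By It\=o's rule, $\E q_i(x)$ is the heat rate from bath $i$. The function $k$ is a state-dependent thermal conductance.

The basic example is the \emph{scalar source}: a resistance $r$ at temperature $T$ in parallel with a capacitor of charge $x$. Here $J=0$, $R=1/r$ and $g=1$. The input is a current, the output $H'(x)$ is the voltage, and the differential capacitance is $1/H''(x)$.

In a larger network the resistors may be far from the ports. Suppose the state is split into \emph{nodes}, $x=(x_1,x_2,\dots)$ with vector components allowed, so that $H(x)=\sum_jH_j(x_j)$. Two distinct nodes $j,l$ are \emph{neighbours} if the block $J_{lj}$ is nonzero. A node is \emph{lossless} if its rows in $R$ vanish. It is a \emph{port node} if its coordinate subspace lies in the range of $g$. We denote by $x^\flat$ the part of the state formed by the nodes that are not lossless.

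\begin{definition}
\label{def:transparent}
Mark the port nodes. Whenever a marked lossless node $j$ has exactly one unmarked neighbour $l$, and $J_{lj}$ has full row rank, mark $l$. The source is \emph{transparent} if, for some splitting into nodes, this procedure marks every node.
\end{definition}

Every source with $g=I$ is transparent, with a single node. So is a ladder of nonlinear capacitors and inductors of any length, with one port at one end and a resistor at the other. So is a ladder with resistors of different temperatures at its two ends and ports at two adjacent inner elements.

\section{Port-Hamiltonian engines}
\label{sec:engines}

The engine is chosen by the designer. It may vary its Hamiltonian, its internal interconnection and its coupling to the source. It may also contain linear resistors of any size at the ambient temperature $T_0>0$.

\begin{definition}
\label{def:engine}
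An \emph{engine} is a system with state $z\in\RR^d$, for any $d$, connected to the source by
\begin{equation}
\begin{aligned}
\dot z&=\big(J_0(z,t)-R_0(t)\big)\nabla K(z,t)+g_0(z,t)\,y+\sqrt{2T_0R_0(t)}\,n_0(t),\\
u&=-g_0(z,t)^T\nabla K(z,t).
\end{aligned}
\label{eq:engine}
\end{equation}
Here $n_0$ is a further independent white noise and, with $\xi=(x,z)$:
\begin{itemize}
\item $J_0=-J_0^T$, $R_0=R_0^T\succeq0$, and the columns of $J_0$ and $g_0$ are divergence-free in $z$;
\item $K,J_0,R_0,g_0$ may jump at isolated times; between two jumps, up to the endpoints, they are smooth and grow with their derivatives at most polynomially in $z$, locally uniformly in $t$;
\item $\xi(0)$ is independent of the noises and has finite differential entropy $S(\xi(0))$, and $\E\sup_{s\le t}|\xi(s)|^p<\infty$ for all $p$ and $t$;
\item the operation is \emph{sustained}: $\sup_t\E\big(|\xi(t)|^2+|K(z(t),t)|\big)<\infty$.
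\end{itemize}
\end{definition}

The divergence condition is Liouville's theorem. It holds when $J_0$ does not depend on $z$ and the columns of $g_0$ are Hamiltonian vector fields, hence for the lossless systems of \cite{ds} in canonical coordinates. The last condition replaces cyclicity, and no periodicity is assumed. It excludes the demon of \cite{ds}, whose capacitance and mean square charge grow exponentially. There is no bound on the gains or on the speed of the engine.

\section{The First and Second Law in finite time}
\label{sec:laws}

The heat received from the baths up to time $t$ is
\[
Q_i(t)=\int_0^t\E q_i(x)\,ds\quad(i\ge1),\qquad
Q_0(t)=\int_0^t\E\big[T_0\trace(R_0\nabla^2K)-\nabla K^TR_0\nabla K\big]ds .
\]
The extracted work $W(t)$ is $-\int_0^t\E\partial_sK\,ds$ minus the expected jumps of $K$. The powers $\pm u^Ty$ at the port cancel, so It\=o's rule gives the First Law for $U=\E(H+K)$:
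\[
U(t)-U(0)=\sum_{i=0}^mQ_i(t)-W(t).
\]
A \emph{heat vector} $(\bar q_0,\dots,\bar q_m)$ of the engine is a limit point of $(Q_0(t),\dots,Q_m(t))/t$ as $t\to\infty$. Since $U$ is bounded, the corresponding power is $\bar w=\sum_{i=0}^m\bar q_i$.

For $\lambda\in\RR^m$ define
\begin{equation}
\Lambda(\lambda)=\sup_\psi\int\Big[\Big(k+\sum_{i=1}^m\lambda_iq_i\Big)\psi^2-4\,\nabla\psi^TD\nabla\psi\Big]dx\ \in(-\infty,+\infty].
\label{eq:Lambda}
\end{equation}
Here and below, the supremum is over smooth, compactly supported real functions with $\int\psi^2=1$. Thus $-\Lambda(\lambda)$ is the ground-state energy of the Schr\"odinger operator $-4\,\mathrm{div}(D\nabla)-k-\sum_i\lambda_iq_i$, in the sense of the infimum of its quadratic form. The following theorem is proved in the Appendix.

\begin{theorem}
\label{thm:main}
(a) For every source, every engine and every $t>0$, with $N=n+d$,
\begin{equation}
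\frac{Q_0(t)}{T_0}+\sum_{i=1}^m\lambda_iQ_i(t)\le t\Lambda(\lambda)+\frac N2\ln\frac{2\pi e\,\E|\xi(t)|^2}{N}-S(\xi(0)).
\label{eq:finite}
\end{equation}
Hence every heat vector satisfies
\begin{equation}
\frac{\bar q_0}{T_0}+\sum_{i=1}^m\lambda_i\bar q_i\le\Lambda(\lambda)\qquad\text{for all }\lambda\in\RR^m .
\label{eq:clausius}
\end{equation}
(b) Let the source be transparent, let $\bar q\in\RR^{m+1}$ satisfy \eqref{eq:clausius}, and let $\epsilon>0$. Then there is a time-periodic engine for which $(Q_0(t),\dots,Q_m(t))/t$ is within $\epsilon$ of $\bar q$ for all large $t$.
\end{theorem}

The choice $\lambda_i=1/T_i$ recovers the usual Clausius inequality. Indeed, with $|a|_R^2=a^TRa$, an integration by parts turns the integral in \eqref{eq:Lambda} into
\begin{equation}
-\sum_i\frac1{T_i}\int|\psi\nabla H+2T_i\nabla\psi|^2_{R_i}\,dx\le0 .
\label{eq:usual}
\end{equation}
The other values of $\lambda$ describe the cost of a finite rate.

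The function $\Lambda$ does not depend on $J$ or $g$. Moreover $k$, $q_i$ and $D$ involve only $x^\flat$, so the supremum is unchanged if $\psi$ is taken to be a function of $x^\flat$ alone. A lossless nonlinear ladder inserted in front of a scalar source therefore has no effect on the attainable heat flows. For sources that are not transparent we claim only part (a).

The engine of part (b) is easy to describe. It has a register with Hamiltonian $-T_0\ln\rho$, for a chosen density $\rho$. The ambient bath thermalizes the register, which thus holds a sample of $\rho$. At short intervals the engine exchanges this sample with the state of the source. Most of the proof consists in performing the exchange losslessly through the ports.

\section{Maximum power}
\label{sec:power}

We first state the ground-state formula, then solve an example, and finally determine which efficiencies are possible.

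\subsection{The ground-state formula}

For $\theta>0$ let $P(\theta)=\theta\Lambda(1/\theta,\dots,1/\theta)$, that is,
\begin{equation}
P(\theta)=\sup_\psi\int\Big[\big(\trace((D+\theta R)\nabla^2H)-|\nabla H|_R^2\big)\psi^2-4\theta\,|\nabla\psi|_D^2\Big]dx .
\label{eq:P}
\end{equation}
This is a finite convex function of $\theta$.

\begin{corollary}
\label{cor:power}
For a transparent source, the supremum of the power over all engines is $P(T_0)$. Engines with no net ambient heat, $\bar q_0=0$, have power at most $\inf_{\theta>0}P(\theta)$. This value is approached by engines whose $\bar q_0$ tends to zero.
\end{corollary}

The proof is in the Appendix. The second statement covers the situation of Curzon and Ahlborn, in which the hot and the cold bath are both part of the source.

From now on, consider a transparent source with a single bath of temperature $T$. We discard the lossless nodes and assume that $R$ is positive definite on the remaining ones. Let $T_*=\sqrt{TT_0}$. Completing the square in \eqref{eq:P} gives
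\begin{equation}
P(T_0)=\sup_\psi\int\Big[(\sqrt T-\sqrt{T_0})^2\,k\,\psi^2-|\psi\nabla H+2T_*\nabla\psi|_R^2\Big]dx .
\label{eq:square}
\end{equation}
In particular, the maximum power is symmetric in $T$ and $T_0$, whatever the nonlinearity.

The potential of the operator in \eqref{eq:P} is now smooth and grows quadratically. Its lowest eigenvalue is therefore isolated and simple, with a smooth positive eigenfunction in the form domain $\{\psi\in H^1:|x|\psi\in L^2\}$ \cite{rs}. This domain does not depend on $\theta$ or $H$. The eigenvalue is consequently analytic in parameters on which the form depends polynomially, and its derivative is the derivative of the form at the ground state \cite[Ch.~VII]{kato}.

\begin{proposition}
\label{prop:single}
Let $T>T_0$, and let $\langle k\rangle_*$ be the average of $k$ in the Gibbs distribution of temperature $T_*$. Then
\begin{equation}
(\sqrt T-\sqrt{T_0})^2\langle k\rangle_*\le P(T_0)\le(\sqrt T-\sqrt{T_0})^2\sup k ,
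\label{eq:sandwich}
\end{equation}
with equality on the left if and only if $k$ is constant. Along every sequence of heat vectors whose power tends to $P(T_0)$, the efficiency $\bar w/\bar q_1$ tends to
\begin{equation}
\eta^\star=\frac{P(T_0)}{P(T_0)-T_0P'(T_0)}=\frac{P(T_0)}{\int q_1\psi^2dx},
\label{eq:eta}
\end{equation}
where $\psi$ is the ground state.
\end{proposition}

\begin{proof}
The upper bound is immediate from \eqref{eq:square}. The lower bound follows by taking $\psi\propto e^{-H/2T_*}$, for which the square vanishes. If this function is the ground state, the eigenvalue equation reads $(\sqrt T-\sqrt{T_0})^2k=P(T_0)$, so $k$ is constant. The converse is clear.

Inequality \eqref{eq:clausius} with $\lambda=1/\theta$ says that $\bar w+(\theta-T_0)\bar q_0/T_0\le P(\theta)$ for all $\theta>0$. If $\bar w\to P(T_0)$, letting $\theta$ approach $T_0$ from both sides gives $\bar q_0\to T_0P'(T_0)$. Since $\bar q_1=\bar w-\bar q_0$, this is the first expression in \eqref{eq:eta}. The second follows by differentiating \eqref{eq:P} at the ground state.
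\end{proof}

For a quadratic Hamiltonian $k$ is constant, and we obtain the Chambadal-Novikov power and $\eta^\star=1-\sqrt{T_0/T}$. For two separate linear sources, $P(\theta)=\sum_{i=1}^2k_i(\sqrt{T_i}-\sqrt\theta)^2$. Its minimum is the Curzon-Ahlborn power $\frac{k_1k_2}{k_1+k_2}(\sqrt{T_1}-\sqrt{T_2})^2$.

\subsection{A saturating capacitor}
\label{sec:tan}

Consider a capacitor whose differential capacitance at voltage $y$ is $C_0/(1+C_0y^2/\alpha)$, where $\alpha$ is an energy. Its charge saturates, and its voltage is a tangent function of the charge. To remain within Definition~\ref{def:source}, we stop the decrease of the capacitance before it reaches $C_0/\kappa$. For $\kappa>2$, let $\chi_\kappa$ be smooth, nondecreasing and eventually constant, with $\chi_\kappa(s)=s$ for $s\le\kappa/2$ and $\chi_\kappa(s)\le\min(s,\kappa)$ everywhere. Define $H$ by
\begin{equation}
C_0H''=\chi_\kappa\big(1+C_0H'^2/\alpha\big),\qquad H(0)=H'(0)=0 .
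\label{eq:tan}
\end{equation}
As $\kappa\to\infty$, the operator \eqref{eq:schr} acquires the solvable P\"oschl-Teller potential.

\begin{proposition}
\label{prop:tan}
Let $\alpha\ge T>T_0$. For the scalar source \eqref{eq:tan}, as $\kappa\to\infty$,
\begin{align}
P(T_0)&\to\frac1{rC_0}\Big(\sqrt{T(1-T_0/\alpha)}-\sqrt{T_0(1-T/\alpha)}\Big)^2,\label{eq:Ptan}\\
\eta^\star&\to1-\frac{T_0}\alpha-\sqrt{\frac{T_0}T\Big(1-\frac T\alpha\Big)\Big(1-\frac{T_0}\alpha\Big)} .\label{eq:etatan}
\end{align}
\end{proposition}

The proof is in the Appendix. For $\alpha\to\infty$ these are the classical formulas. For $\alpha=T$, the maximum power tends to the finite positive value $(T-T_0)/(rC_0)$, and the efficiency at maximum power tends to $\eta_C$. The resistance and the small-signal capacitance are fixed throughout. The effect needs a capacitor that is nonlinear on the scale of its thermal voltage. It does not contradict \cite{sst,dechantsasa}, whose constants involve the mean square voltage across the resistor. That quantity is not bounded along this family.

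\subsection{Efficiency at maximum power}

The \emph{capacitance ratio} of a scalar source is $\sup H''/\inf H''$. Let $\bar\eta(\kappa)$ be the supremum of $\eta^\star$ over all scalar sources with capacitance ratio at most $\kappa$. Thus $\bar\eta(1)=1-\sqrt{T_0/T}$.

\begin{theorem}
\label{thm:eff}
Fix $T>T_0>0$.

(a) As $\kappa\to\infty$,
\begin{equation}
\bar\eta(\kappa)=\eta_C-\frac{T_0}{T}\,\frac{8+o(1)}{\ln\kappa}.
\label{eq:log}
\end{equation}
The capacitors \eqref{eq:tan} with $\alpha=T$ attain this expansion.

(b) The set of values of $\eta^\star$ over all scalar sources is exactly the interval $(0,\eta_C)$.
\end{theorem}

The proof is in the Appendix. Part (b) shows that Carnot's is the only bound on the efficiency at maximum power that depends on the temperatures alone. Part (a) gives the price of approaching it: a gap $\Delta\to0$ requires a capacitance ratio of $\exp\big((8+o(1))T_0/(T\Delta)\big)$.

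\section{Conclusion}

For transparent sources with linear resistors and uniformly convex energy, the attainable heat flows are described by one convex function, which is a ground-state energy up to sign. The classical maximum-power formulas are the harmonic case. They are optimal among all the engines considered here, but a single nonlinear capacitor can move the efficiency at maximum power anywhere between zero and Carnot's value. Our engines approach the limits by using ever larger gains and speeds, and we have not determined the effect of bounding these. We also leave open the exact limits for nonlinear sources that are not transparent, and the analogue of \eqref{eq:log} for several coupled capacitors.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

The noise may be degenerate, so we avoid differentiating the entropy. The following form of the entropy balance needs no regularity of the density.

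\begin{lemma}
\label{lem:entropy}
Let $\dot\xi=b(\xi,t)+\sqrt{2\mathcal D(t)}\,n(t)$ in $\RR^N$. Assume that $b$, $\mathcal D$ and a vector field $v(\xi,t)$ satisfy the second condition of Definition~\ref{def:engine}, and that $\xi$ satisfies the third. Then
\begin{equation}
\int_0^t\E\big[\mathrm{div}\,b+2\,\trace(\mathcal D\nabla v)-v^T\mathcal Dv\big]ds\le\frac N2\ln\frac{2\pi e\,\E|\xi(t)|^2}N-S(\xi(0)).
\label{eq:entropy}
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $b$ and $v$ have compact support in $\xi$. Take the Euler scheme on a grid containing the jump times. One step of length $h$ is
\[
\xi'=\xi+hb(\xi),\qquad\xi''=\xi'+\sqrt{2h\mathcal D}\,\zeta,
\]
with $\zeta$ an independent standard Gaussian vector. For small $h$ the first map is a diffeomorphism, so
\[
S(\xi')-S(\xi)=\E\ln\det(I+h\nabla b)=h\,\E\mathrm{div}\,b(\xi)+O(h^2).
\]
Next, $S(\xi'')-S(\xi')$ is the mutual information of $\zeta$ and $\xi''$. This is the mean relative entropy of the law of $\zeta$ given $\xi''$ with respect to the standard Gaussian. By the variational inequality for relative entropy, it is at least $\E[\zeta^Ta-|a|^2/2]$ for any bounded function $a$ of $\xi''$. Take $a=\sqrt{2h\mathcal D}\,v(\xi'')$ and integrate by parts in $\zeta$:
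\[
S(\xi'')-S(\xi')\ge h\,\E\big[2\,\trace(\mathcal D\nabla v)-v^T\mathcal Dv\big](\xi'').
\]
Sum over the steps, and bound the final entropy by that of the isotropic Gaussian with the same second moment. The Euler scheme converges in mean square, which gives \eqref{eq:entropy}.

In general, multiply $b$ and $v$ by a smooth cutoff $\chi(\xi/L)$ equal to one for $|\xi|\le L$. The truncated process equals $\xi$ on $[0,t]$ outside an event of probability $O(L^{-p})$, for every $p$. Its fourth moment and the truncated integrand are bounded by a fixed power of $L$. By the Cauchy-Schwarz inequality, both sides of \eqref{eq:entropy} converge as $L\to\infty$.
\end{proof}

For a probability measure $\mu$ on $\RR^n$, define the Fisher information
\[
I(\mu)=\sup_v\int\big[2\,\trace(D\nabla v)-v^TDv\big]d\mu,
\]
where $v$ runs over smooth, compactly supported vector fields.

\begin{lemma}
\label{lem:fisher}
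Let $V$ be continuous with $|V|\le C(1+|x|^2)$, and let $\mu$ have a finite second moment. Then
\[
\int V\,d\mu-I(\mu)\le\sup_\psi\int\big(V\psi^2-4|\nabla\psi|_D^2\big)dx .
\]
\end{lemma}

\begin{proof}
We may assume $I(\mu)<\infty$. Since $I$ is translation invariant and a supremum of linear functionals, convolution with a Gaussian does not increase it. The integral of $V$ converges as the variance of the Gaussian tends to zero. So we may assume $d\mu=\psi^2dx$ with $\psi$ smooth and positive.

Take $v=-2\chi\nabla\psi/\psi$ with a cutoff $0\le\chi\le1$. Integration by parts gives $I(\mu)\ge4\int(2\chi-\chi^2)|\nabla\psi|_D^2$. Hence $I(\mu)\ge4\int|\nabla\psi|^2_D$. Finally, replace $\psi$ by $\chi(x/L)\psi$, normalized. Both $\int V\psi^2$ and $\int|\nabla\psi|_D^2$ converge as $L\to\infty$.
\end{proof}

Apply Lemma~\ref{lem:entropy} to the closed loop \eqref{eq:source}, \eqref{eq:engine}. Here $\mathcal D=\mathrm{diag}(D,T_0R_0)$. Skew-symmetry and the divergence condition give
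\[
\mathrm{div}\,b=-k(x)-\trace(R_0\nabla^2K).
\]
Use the vector field $(v(x),\nabla K/T_0)$, with $v$ compactly supported. The terms in $K$ add up to $Q_0(t)/T_0$. Let $\mu$ be the law of $x(s)$ averaged over $0\le s\le t$, and take the supremum over $v$. We find that
\[
\frac{Q_0(t)}{T_0}+t\Big(I(\mu)-\int k\,d\mu\Big)
\]
is at most the right-hand side of \eqref{eq:entropy}. Since $Q_i(t)=t\int q_i\,d\mu$, Lemma~\ref{lem:fisher} with $V=k+\sum_i\lambda_iq_i$ yields \eqref{eq:finite}. Dividing by $t$ gives \eqref{eq:clausius}. \qed

\subsection{Exchanging the state of a transparent source}

Let the engine have two registers, $z=(z^1,z^2)\in\RR^n\times\RR^n$, each split into blocks like $x$. A \emph{protocol} is a finite sequence of time intervals. On each of them $R_0=0$, the matrices $J_0$ and $g_0$ are constant, and $K$ is a fixed smooth function whose derivatives of order two or more are bounded. The closed loop then has a globally Lipschitz drift and additive noise. The engine is \emph{idle} when all its data are zero.

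Call a Lipschitz map $F$ of $\RR^{3n}$ \emph{fast} if, for every $\epsilon>0$, there is a protocol of duration $\delta\le\epsilon$ such that, from every initial state $\xi$,
\begin{equation}
\E|\xi(\delta)-F(\xi)|^2+\int_0^\delta\E|x^\flat(t)|^2dt\le\epsilon(1+|\xi|^2).
\label{eq:fast}
\end{equation}
The integral controls the heat exchanged during the protocol, because $|q_i(x)|\le C(1+|x^\flat|^2)$.

\begin{lemma}
\label{lem:swap}
If the source is transparent, the map $(x,z^1,z^2)\mapsto(z^1,x,-z^2)$ is fast.
\end{lemma}

\begin{proof}
We use three closure properties.
\begin{itemize}
\item[(i)] A composition of fast maps is fast, by the Markov property and the Lipschitz bounds.
\item[(ii)] A Lipschitz map is fast if it is a limit of fast maps in the norm $\sup_\xi|F(\xi)|/(1+|\xi|)$.
\item[(iii)] Let $F_\delta$ and $F'_\delta$ be fast, and let $\xi(t)$ be the evolution from $F_\delta(\xi)$ with the engine idle. Suppose that $F$ is Lipschitz and that, for small $\delta$,
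\[
\E|F'_\delta(\xi(\delta))-F(\xi)|^2+\int_0^\delta\E|x^\flat|^2dt\le C\delta(1+|\xi|^2).
\]
Then $F$ is fast.
\end{itemize}
For (iii), first fix $\delta$, and then implement $F_\delta$ and $F'_\delta$ with an accuracy chosen afterwards. The resulting errors are as small as we wish, because $F'_\delta$ is Lipschitz and the idle evolution is pathwise Lipschitz in its initial state.

Below, $\{a,b\}=\{1,2\}$, and $A$, $B$ are arbitrary matrices of the appropriate sizes. The notation $z^a\leftarrow z^a+\cdots$ denotes the map that leaves the other variables unchanged. Let $H_j^*$ be the Legendre transform of $H_j$. Then $\nabla H_j^*=(\nabla H_j)^{-1}$, and the derivatives of $H_j^*$ of order two or more are bounded.

\emph{Step 1: elementary maps.} Run each of the following for a time $\delta$, with all unspecified data zero.
\begin{itemize}
\item Take $K=\Phi(z^b)$, and let $J_0$ have blocks $B/\delta$ in position $(a,b)$ and $-B^T/\delta$ in position $(b,a)$. This gives $z^a\leftarrow z^a+B\nabla\Phi(z^b)$.
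\item Let $g_0$ have the block $B/\delta$ in position $a$. Then $u=0$, and we get $z^a\leftarrow z^a+By$.
\item Take $K=|z^a|^2/2\delta$, and let $g_0$ have the block $-B^T$ in position $a$. Then $u=Bz^a/\delta$ and $\dot z^a=-B^Ty$, and we get $x\leftarrow x+gBz^a$.
\end{itemize}
In the time $t/\delta$, the neglected terms are a drift of order $\delta(1+|\xi|)$ and a noise of order $\sqrt\delta$. By Gronwall's inequality, the left side of \eqref{eq:fast} is at most $C\delta(1+|\xi|^2)$. So the three maps are fast.

The first one gives $z^a\leftarrow z^a+Bz^b$. With $\Phi(z^b)=H_j^*(Az^b)$ it also gives
\[
z^a\leftarrow z^a+B\nabla H_j^*(Az^b)
\]
when $A$ has full row rank, since $A^T$ then has a left inverse. By (ii), this holds for all $A$.

Call node $j$ \emph{open} if all maps $z^a\leftarrow z^a+B\nabla H_j(x_j)$ and $x_j\leftarrow x_j+Bz^a$ are fast. By the last two elementary maps, port nodes are open.

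\emph{Step 2: two more maps at an open node $j$.} Apply in turn
\[
z_j^b\leftarrow z^b_j+L\nabla H_j(x_j),\quad
z^a\leftarrow z^a+B\nabla H_j^*(z_j^b/L),\quad
z_j^b\leftarrow z^b_j-L\nabla H_j(x_j).
\]
The net effect is to add $B\nabla H_j^*(\nabla H_j(x_j)+z_j^b/L)$ to $z^a$. Letting $L\to\infty$ shows that $z^a\leftarrow z^a+Bx_j$ is fast.

Next, with $G=\nabla H_j^*(Az^a)$, apply in turn
\[
x_j\leftarrow x_j-z_j^b,\quad z_j^b\leftarrow z_j^b+G,\quad x_j\leftarrow x_j+z_j^b,\quad z_j^b\leftarrow z_j^b-G .
\]
This shows that $x_j\leftarrow x_j+\nabla H_j^*(Az^a)$ is fast.

\emph{Step 3: propagation.} Let $j$ be open and lossless. Suppose all its neighbours except $l$ are open, and $J_{lj}$ has full row rank. We show that $l$ is open.

With the engine idle, $\dot x_j=\sum_pJ_{jp}\nabla H_p(x_p)$, without noise. Subtract $Bx_j/\delta$ from $z^a$, wait for a time $\delta$, and add $Bx_j/\delta$. By (iii), the map
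\[
z^a\leftarrow z^a+B\sum_pJ_{jp}\nabla H_p(x_p)
\]
is fast. The nonzero terms with $p\ne l$ belong to open nodes and can be subtracted. Since $J_{jl}=-J_{lj}^T$ has full column rank, the remaining matrix $BJ_{jl}$ is arbitrary.

Now add $G_\delta=\nabla H_j^*(Az^a/\delta)$ to $x_j$, wait for a time $\delta$, and subtract $G_\delta$. During the wait, let $\tilde x$ be $x$ with $G_\delta$ subtracted from block $j$. Then
\[
|\nabla H_j(G_\delta+\tilde x_j)-Az^a/\delta|\le C|\tilde x_j| .
\]
The columns of $R$ at node $j$ vanish. Hence the drift of each block $\tilde x_p$ is $J_{pj}Az^a/\delta+O(1+|\tilde x|)$, uniformly in $\delta$. Also $x^\flat=\tilde x^\flat$. By Gronwall's inequality and (iii), the map that adds $J_{pj}Az^a$ to $x_p$ for every $p$ is fast. The nonzero terms with $p\neq l$ can again be subtracted, and the matrix $J_{lj}A$ is arbitrary. So $l$ is open.

\emph{Step 4.} By transparency all nodes are open. Therefore
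\[
x\leftarrow x+z^1,\quad z^1\leftarrow z^1-x,\quad x\leftarrow x+z^1
\]
are fast. Their composition is $(x,z^1)\mapsto(z^1,-x)$. The same three maps, applied twice to the pair $(z^1,z^2)$, change the sign of both registers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:power}}

Let $\mathcal P$ be the convex set of smooth positive probability densities on $\RR^n$ that are proportional to $e^{-|x|^2/2}$ outside a compact set. For $\rho\in\mathcal P$ put
\[
s(\rho)=\int\big(|\nabla\rho|_D^2/\rho-k\rho\big)dx .
\]
This is a convex functional. We first show that periodic engines approach the heat vector
\begin{equation}
\bar q_0=-T_0s(\rho),\qquad\bar q_i=\int q_i\rho\,dx\quad(i\ge1).
\label{eq:target}
\end{equation}

\emph{The cycle.} Let $\phi=-\ln\rho$ and $\Phi(z)=\phi(z^1)+|z^2|^2/2$. Fix $0<h\le1$ and a small $\epsilon>0$. The first leg is the exchange of Lemma~\ref{lem:swap}, with accuracy $\epsilon$. The second leg has duration $h$, with $J_0=0$, $g_0=0$, $K=T_0\Phi$ and $R_0=\gamma I/T_0$. During this leg the source runs freely, and
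\[
\dot z=-\gamma\nabla\Phi(z)+\sqrt{2\gamma}\,n_0 .
\]
This diffusion is nondegenerate and $\nabla\Phi(z)-z$ is bounded, so $1+|z|^2$ is a Lyapunov function. By geometric ergodicity \cite{msh}, for all measurable $f$ with $|f|\le1+|z|^2$,
\begin{equation}
\Big|\E f(z(h))-\int f\,d\pi\Big|\le Ce^{-c\gamma h}(1+|z(0)|^2),\qquad d\pi\propto e^{-\Phi}dz .
\label{eq:ergodic}
\end{equation}
Choose $\gamma$ so that $Ce^{-c\gamma h}\le\epsilon$.

\emph{Boundedness.} Start from any state with finite entropy and finite moments. Let $(x_{(p)},z_{(p)})$ be the state at the start of cycle $p$, and put $X_p=\E|x_{(p)}|^2$ and $Z_p=\E|z_{(p)}|^2$. From \eqref{eq:fast} and \eqref{eq:ergodic},
\[
X_{p+1}\le C(1+Z_p)+C\epsilon X_p,\qquad Z_{p+1}\le C+C\epsilon(X_p+Z_p),
\]
with $C$ independent of $\epsilon$ and $h$. For small $\epsilon$ it follows that
\[
X_{p+1}+4CZ_{p+1}\le C'+\tfrac12(X_p+4CZ_p).
\]
So for large $p$ these moments are bounded independently of $\epsilon$. Within a cycle the drift is Lipschitz and $K$ has at most quadratic growth. All conditions of Definition~\ref{def:engine} therefore hold.

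\emph{Heat per cycle.} Let $\hat x(t)$ be the free evolution of the source from the density $\rho$. The functions $q_i$ and $\Phi$ have gradients of at most linear growth, and the free evolution is Lipschitz in its initial state. The error of the exchange therefore changes their expectations by $O(\sqrt\epsilon)$. By \eqref{eq:ergodic}, the law of $z_{(p)}$ is within $O(\epsilon)$ of $\pi$ on functions of quadratic growth. Thus, for large $p$, the heat received in cycle $p$ from bath $i\ge1$ is
\[
\int_0^h\E q_i(\hat x(t))\,dt+O(\sqrt\epsilon).
\]
The ambient heat is the change of $\E K$ over the second leg. The register $z^1$ begins this leg with the state that the source reached at the end of the previous cycle. The ambient heat is therefore
\[
T_0\big(\E\phi(\hat x(0))-\E\phi(\hat x(h))\big)+O(\sqrt\epsilon).
\]
Divide by the period, which lies between $h$ and $h+\epsilon$. Let $\epsilon\to0$ and then $h\to0$. Since $\rho\nabla\phi=-\nabla\rho$, integration by parts gives
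\[
\frac{d}{dt}\E\phi(\hat x(t))\Big|_{t=0}=\int\big[\nabla\phi^T(J-R)\nabla H+\trace(D\nabla^2\phi)\big]\rho\,dx=s(\rho).
\]
This proves that \eqref{eq:target} is approached.

We may also lower $\bar q_0$ by any given amount. Add an uncoupled scalar state with Hamiltonian $c(t)z^2/2$ and dissipation coefficient $1$. Let $c$ equal $1$ during half of each period and $c_1\ge1$ during the other half. In the periodic regime this state releases the heat $(c_1-1)\Delta/2$ per period, where $\Delta$ is the difference between its largest and smallest variance. This is continuous in $c_1$, zero for $c_1=1$, and unbounded as $c_1\to\infty$.

\emph{Duality.} Define the convex function
\[
\Sigma(\bar q_1,\dots,\bar q_m)=\inf\Big\{s(\rho):\rho\in\mathcal P,\ \int q_i\rho\,dx=\bar q_i\ \text{for all }i\Big\}.
\]
We have shown that $\bar q$ is approached whenever $(\bar q_1,\dots,\bar q_m,-\bar q_0/T_0)$ lies in the closure of the epigraph of $\Sigma$.

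The convex conjugate of $\Sigma$ is $\Lambda$. Indeed, cutting off $\psi=\sqrt\rho$ gives $\Sigma^*\le\Lambda$. Conversely, a mixture of $\psi^2$ with a small multiple of the standard Gaussian belongs to $\mathcal P$, and the convexity of $|\nabla\rho|_D^2/\rho$ gives $\Sigma^*\ge\Lambda$.

By \eqref{eq:usual}, $\Lambda$ is finite somewhere, so $\Sigma$ is proper. The closure of its epigraph is then the epigraph of $\Sigma^{**}=\Lambda^*$ \cite[Thm.~12.2]{rock}. Membership in this set is exactly \eqref{eq:clausius}. This proves Theorem~\ref{thm:main}(b).

\emph{The corollary.} Both upper bounds follow from \eqref{eq:clausius} with $\lambda_i=1/\theta$, where $\theta=T_0$ for the first. Since $\Sigma^*=\Lambda$,
\begin{equation}
P(\theta)=\sup_{\rho\in\mathcal P}\Big[\sum_{i\ge1}\int q_i\rho\,dx-\theta s(\rho)\Big].
\label{eq:Pdual}
\end{equation}
Together with \eqref{eq:target}, this proves the first statement.

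For the second, maximize $\sum_i\int q_i\rho$ subject to $s(\rho)\le0$. Since $k\ge c\,\trace R>0$, a sufficiently spread-out density has $s(\rho)<0$. Lagrange duality under Slater's condition shows that the supremum equals the minimum of \eqref{eq:Pdual} over $\theta\ge0$. That function is finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous. Its minimum is thus $\inf_{\theta>0}P(\theta)$. For each feasible $\rho$, the value $\bar q_0\ge0$ in \eqref{eq:target} can be lowered to zero. \qed

\subsection{Proof of Proposition~\ref{prop:tan}}

By scaling time and charge we may take $r=C_0=1$. For $0<\theta<T$ put
\[
A=\sqrt{T(1-\theta/\alpha)},\quad B=\sqrt{\theta(1-T/\alpha)},\quad P_\infty=(A-B)^2,\quad\mu=T+\theta-P_\infty .
\]
Then $\mu=2T\theta/\alpha+2AB$, and expanding the square gives $P_\infty/\alpha+\mu^2/(4T\theta)=1$. After an integration by parts, the integral in \eqref{eq:P} becomes
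\begin{equation}
P_\infty\int\Big(H''-\frac{H'^2}\alpha\Big)\psi^2dx-4T\theta\int\Big(\psi'+\frac{\mu H'}{4T\theta}\psi\Big)^2dx .
\label{eq:tanid}
\end{equation}
By \eqref{eq:tan} we have $H''-H'^2/\alpha\le1$, so $P(\theta)\le P_\infty$.

Let $\omega=x/\sqrt\alpha$, and define $\omega_0\in(0,\pi/2)$ by $\cos^2\omega_0=2/\kappa$. For $|\omega|\le\omega_0$ we have $H=-\alpha\ln\cos\omega$ and $H''-H'^2/\alpha=1$. On this interval take
\[
\psi\propto w(\omega)\cos^p\omega,\qquad p=\frac{\alpha\mu}{4T\theta}\ge\frac12,\qquad w=1+\frac{\ln\cos\omega}L,\qquad L=\frac12\ln\frac\kappa2 ,
\]
and take $\psi=0$ elsewhere. This function lies in the form domain, and \eqref{eq:tanid} gives
\begin{equation}
P(\theta)\ge P_\infty-\frac{4T\theta}\alpha\,\frac{\int w'^2\cos^{2p}\omega\,d\omega}{\int w^2\cos^{2p}\omega\,d\omega}.
\label{eq:tanlow}
\end{equation}
The numerator is at most
\[
\frac1{L^2}\int_{-\omega_0}^{\omega_0}\frac{d\omega}{\cos\omega}\le\frac{2(L+\ln2)}{L^2}.
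\]
The denominator tends to $\int_{-\pi/2}^{\pi/2}\cos^{2p}\omega\,d\omega$. This proves \eqref{eq:Ptan}.

The convex functions $P$ thus converge pointwise on $(0,T)$ to the differentiable function $P_\infty$. Their derivatives then converge too. Since $P_\infty-\theta P_\infty'=(A-B)T/A$, formula \eqref{eq:eta} gives $\eta^\star\to A(A-B)/T$ at $\theta=T_0$. This is \eqref{eq:etatan}. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

By scaling time and energy we may take $r=T=1$. Write $\theta=T_0$ and $\nu=\sqrt\theta$, so that $\eta_C=1-\theta$. Abbreviate $P=P(\theta)$. Let $\psi>0$ be the normalized ground state, and let $\langle\cdot\rangle$ denote the average with respect to $\psi^2$. Put
\[
f=H',\qquad\ell=-2\psi'/\psi,\qquad j=\ell-f,\qquad\sigma=\langle j^2\rangle,\qquad q=\langle f'-f^2\rangle .
\]
Here $q$ is the heat intake and $\sigma$ the entropy production. The averages $\langle f^2\rangle$ and $\langle\ell^2\rangle$ are finite, and $\langle f'\rangle=\langle f\ell\rangle$. Hence
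\[
P=\langle(1+\theta)f'-f^2-\theta\ell^2\rangle=\eta_Cq-\theta\sigma,\qquad q=\langle fj\rangle .
\]
By \eqref{eq:sandwich} we have $P>0$. This forces $q>0$, and so $\sigma>0$. With $Y=P/\sigma$,
\begin{equation}
\eta^\star=\frac Pq=\eta_C-\frac{\eta_C\,\theta}{Y+\theta}\in(0,\eta_C).
\label{eq:Y}
\end{equation}

\emph{Step 1: the lower bound in \eqref{eq:log}.} Take \eqref{eq:tan} with $\alpha=C_0=1$. Its capacitance ratio is at most $\kappa$, and $q\le1$ because $f'-f^2\le1$. In \eqref{eq:tanlow} we have $p=1/2$ and $P_\infty=\eta_C$, and the denominator tends to $2$. Therefore
\[
\eta^\star\ge P\ge\eta_C-\frac{(4+o(1))\theta}L=\eta_C-\frac{(8+o(1))\theta}{\ln\kappa}.
\]

\emph{Step 2: a differential equation and a tail estimate.} Now consider any scalar source with capacitance ratio at most $\kappa$, and let $\bar k=\sup f'$. By \eqref{eq:sandwich},
\begin{equation}
(1-\nu)^2\,\bar k/\kappa\le P\le\bar k .
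\label{eq:Prange}
\end{equation}
The eigenvalue equation is
\begin{equation}
4\theta\psi''/\psi=P+f^2-(1+\theta)f' .
\label{eq:eigen}
\end{equation}
Introduce $a=(1+\theta)f-2\theta\ell=\eta_Cf-2\theta j$. Since $4\psi''/\psi=\ell^2-2\ell'$, equation \eqref{eq:eigen} reads $a'=P+f^2-\theta\ell^2$. Expressing $f$ and $\ell$ through $a$ and $j$ gives
\begin{equation}
a'=P+\frac{a^2+2\theta aj}{\eta_C}-\theta j^2,\qquad\ell=\frac{a+(1+\theta)j}{\eta_C}.
\label{eq:ode}
\end{equation}
We claim that
\begin{equation}
|a|\le2\sqrt{\bar k}+6|j|\qquad\text{everywhere.}
\label{eq:tail}
\end{equation}
Where $f^2\le2\bar k/(1-\nu)$, we have $\eta_C^2f^2\le2\bar k(1-\nu)(1+\nu)^2\le4\bar k$, and \eqref{eq:tail} follows.

Suppose instead that $f(x_0)>0$ and $f(x_0)^2>2\bar k/(1-\nu)$. Since $f$ is increasing, the right side of \eqref{eq:eigen} is at least $\nu f(x_0)^2$ on $[x_0,\infty)$. So $\psi''\ge\beta^2\psi$ there, with $\beta=f(x_0)/(2\sqrt\nu)$. Equivalently,
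\[
(\psi'+\beta\psi)'\ge\beta(\psi'+\beta\psi).
\]
If $\psi'+\beta\psi$ were positive at $x_0$, it would grow exponentially, which contradicts $\psi\in H^1$. Hence $\ell\ge f/\sqrt\nu$ at $x_0$, that is, $j\ge(\nu^{-1/2}-1)f$. It follows that
\[
\eta_Cf\le\sqrt\nu(1+\sqrt\nu)(1+\nu)\,j\le4j,
\]
so $|a|\le6|j|$ at $x_0$. Negative values of $f$ are treated by reflection. This proves \eqref{eq:tail}.

\emph{Step 3: the upper bound in \eqref{eq:log}.} Let $a_0=\sqrt P$ and $a_1=4\sqrt{\bar k}>a_0$, and fix $0<v_1\le1/13$. Define an even continuous function $v(a)$ by
\[
\frac1{v(a)}=\frac1{v_1}+\frac{\eta_C}4\ln\frac{a_1}{|a|}\qquad\text{for }a_0\le|a|\le a_1,
\]
with $v=v_0:=v(a_0)$ for $|a|\le a_0$ and $v=v_1$ for $|a|\ge a_1$. Put $\hat v=a\,dv/da$. Then $\hat v=\eta_Cv^2/4$ in the middle range, and $\hat v=0$ elsewhere.

The function $a\,v(a)\psi^2$ of $x$ is locally Lipschitz. By \eqref{eq:ode}, both it and its derivative are integrable. The derivative therefore integrates to zero:
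\[
\langle(v+\hat v)a'-av\ell\rangle=0 .
\]
Substituting \eqref{eq:ode}, we get
\begin{equation}
P\langle v+\hat v\rangle=\Big\langle\Big(v-\frac{2\theta\hat v}{\eta_C}\Big)aj-\frac{\hat va^2}{\eta_C}+\theta(v+\hat v)j^2\Big\rangle .
\label{eq:key}
\end{equation}
The left side is at least $v_0P$. We bound the integrand on the right in the three ranges.
\begin{itemize}
\item For $|a|<a_0$, it is at most $v_0\sqrt P\,|j|+j^2$.
\item For $a_0\le|a|\le a_1$, its first two terms are $v(1-\theta v/2)aj-v^2a^2/4\le j^2$, and the last is at most $2v_1j^2$.
\item For $|a|>a_1$, inequality \eqref{eq:tail} gives $|a|\le12|j|$, so the integrand is at most $13v_1j^2\le j^2$.
\end{itemize}
Hence $v_0P\le v_0\sqrt{P\sigma}+(1+2v_1)\sigma$. Divide by $v_0\sigma$ and use \eqref{eq:Prange}:
\begin{equation}
Y\le\sqrt Y+(1+2v_1)\Big(\frac1{v_1}+\frac{\eta_C}4\ln\frac{4\sqrt\kappa}{1-\nu}\Big).
\label{eq:explicit}
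\end{equation}
Together with \eqref{eq:Y}, this is an explicit bound for every $\kappa\ge1$. For large $\kappa$, take $v_1=(\ln\kappa)^{-1/2}$. Then
\[
Y\le\frac{\eta_C}8\ln\kappa+O(\sqrt{\ln\kappa}),
\]
uniformly over the sources. By \eqref{eq:Y}, $\eta_C-\eta^\star\ge(8+o(1))\theta/\ln\kappa$. This proves part (a).

\emph{Step 4: small efficiencies.} Fix $\theta_1\in(\theta,1)$, and put $\nu_1=\sqrt{\theta_1}$ and $c=(1-\nu_1)^2/4$. For small $\delta>0$, choose a smooth positive function $\Omega$, constant near $-\infty$ and near $+\infty$, such that
\[
\Omega(s)\le\delta+\max(s-c,0)\ \text{ for all }s,\qquad\Omega(s)=s-c\ \text{ on }[c+\delta,1/\delta].
\]
The equation $f'=\Omega(f)$ defines a scalar source with $H'=f$.

Let $G=2\min(f,c)$. For any test function $\varphi$, the inequality $X^2\ge2G\varphi X-G^2\varphi^2$ and an integration by parts give
\[
\int(f\varphi+2\nu_1\varphi')^2dx\ge\int(2Gf-G^2-2\nu_1G')\varphi^2dx .
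\]
By \eqref{eq:square}, $P(\theta_1)\le\sup_x\,(4cf'-2Gf+G^2+2\nu_1G')$. This expression is at most $4c\delta$ where $f>c$, and at most $(4c+4\nu_1)\delta$ where $f<c$. So $0\le P(\theta_1)\le5\delta$.

On the other hand, after a translation, $f=c+e^x$ on an interval that exhausts $\RR$ as $\delta\to0$. For the function $c+e^x$ on the whole line, take
\[
\varphi^2\propto\exp\big((px-e^x)/\nu\big),\qquad p=\tfrac12(1-\nu)^2-c>0 .
\]
Then $f\varphi+2\nu\varphi'=\frac12(1-\nu)^2\varphi$ and $\int e^x\varphi^2dx=p$. The integral in \eqref{eq:square}, at ambient temperature $\theta$, equals
\[
(1-\nu)^2\big(\tfrac14(1-\nu)^2-c\big)>0 .
\]
It stays positive for a fixed compactly supported cutoff of $\varphi$. Thus $\liminf_{\delta\to0}P(\theta)>0$.

By convexity, $-P'(\theta)\ge(P(\theta)-P(\theta_1))/(\theta_1-\theta)$. Formula \eqref{eq:eta} then gives
\[
\limsup_{\delta\to0}\eta^\star\le1-\theta/\theta_1,
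\]
which is arbitrarily small for $\theta_1$ close to $\theta$.

Steps 1 and 4 provide scalar sources with $\eta^\star$ arbitrarily close to $\eta_C$ and to $0$. The admissible Hamiltonians form a convex set. Along the segment joining two of them, $\eta^\star$ is continuous by analytic perturbation theory. With \eqref{eq:Y}, this proves part (b). \qed

\end{document}
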